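\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{A Cutoff at Order $2k$ for Quickest Change Detection in $k$-State Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many consecutive observations each increment of a CuSum test must use to detect a change in a hidden Markov model (HMM) almost as quickly as the best model-based procedure. The pre- and post-change models have at most $k$ hidden states, or transition kernels of rank at most $k$ on a general state space. They satisfy a two-sided Doeblin condition, and their emission densities are arbitrary. Windows of $2k-2$ observations can miss the change altogether. We prove that windows of $2k+\mathcal O(k^{10/11}+\log(1/\epsilon))$ observations retain a fraction $1-\epsilon$ of the Kullback--Leibler rate for every pair of models, however close or degenerate they are. The worst-case efficiency therefore jumps from zero to one at order $(2+o(1))k$. A data-driven test of this order, which knows neither model, asymptotically comes within a factor $1/(1-\epsilon)$ of the optimal delay. We also show that the logarithmic term is necessary, and that no finite order suffices under uniform ergodicity alone. The main tool is an asymptotically sharp Bernstein inequality for rational series in noncommuting variables.
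\end{abstract}

\section{Introduction}
Quickest change detection (QCD) asks for an alarm soon after the law of an observed process changes, subject to a lower bound $\psi$ on the average running length (ARL) to false alarm \cite{page,lorden}. When both laws are known, the best worst-case average detection delay (WADD) is asymptotically $(\log\psi)/I$, where $I$ is the Kullback--Leibler (KL) rate between them \cite{lai}. In a hidden Markov model (HMM), the likelihood ratio that attains this delay depends on the entire past and requires both models.

Data-driven tests work instead with the law of a fixed number $m$ of consecutive observations. We call $m$ the \emph{order} of the test. Zhang, Sun, Herrera and Zou \cite{zhang} gave such a test for HMMs. They take $m=2$, assume that the change is visible in pairs of observations, and note that a higher order weakens this assumption. Their delay is $\mathcal O(\log\psi)$, with a constant that is not compared with $1/I$. This leaves open whether any order, chosen before the change is known, keeps most of the information in every possible change. In this paper we show that such an order exists and find it up to lower-order terms.

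\subsection{Related Works}
Model-based QCD in HMMs is studied in \cite{fuh,fuhtart}. Data-driven kernel tests are given for Markov models in \cite{chen} and for HMMs in \cite{zhang}. Recent work on unknown distributions treats bounded means \cite{ram}, sequential tests for observed Markov chains \cite{sethi}, and general constructions from e-processes \cite{saha}. Cooper and Meyn \cite{cooper} analyze CuSum tests whose increments depend on a finite window, and optimize the increment for a given model. Our information number $J_m$ is the analogue of their performance index under an ARL constraint.

In \cite{blackwell,paz}, finite windows are shown to identify the law of an HMM. In particular, two $k$-state models that agree on $2k-1$ observations agree on all. This statement is algebraic and says nothing about how much information the window contains. The quantitative guarantees of spectral methods \cite{hsu} depend on singular values, which vanish at degenerate models.

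Forgetting of the filter \cite{birch,legland,cappe} shows that order $m$ loses an \emph{additive} amount $\mathcal O(e^{-cm})$ of information. An additive bound $(\log k)/m$ for prediction, without mixing, is proved in \cite{sharan}. The delay depends on $1/I$, so additive bounds require an order that diverges as $I\to0$.

The closest multiplicative result that we know is due to Abraham, Gassiat and Naulet \cite[Propositions 1 and 2]{abraham}. They bound $I$ by a constant times the divergence between the laws of three observations. Their result is for two hidden states, a finite alphabet, emission probabilities bounded below, and a sufficiently small second eigenvalue.

\subsection{Major Contributions}
Let $(\log\psi)/J_m$ be the best first-order delay of CuSum tests of order $m$. For $k$-state models satisfying a two-sided Doeblin condition, we prove that
\[
J_m\ge\big(1-e^{-c(m-2k-Ck^{10/11})}\big)I
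\]
(Theorem \ref{thm:main}). The constants depend only on the Doeblin constant. They do not depend on the emissions, the observation space, or the size of the change, and no identifiability or separation condition is imposed.

We then show that $J_{2k-2}$ can be zero and that the convergence in $m$ cannot be faster than exponential (Theorem \ref{thm:lower}). Hence the order needed for efficiency $1-\epsilon$ is $\Theta(k+\log(1/\epsilon))$, and it is $(2+o(1))k$ for every fixed $\epsilon\in(0,1)$. To leading order, a window long enough to see every change is long enough to detect every change at nearly the optimal speed. Our mixing condition is stronger than the uniform ergodicity assumed in \cite{zhang}. Under the latter, every finite order has worst-case efficiency zero, even with two states.

Finally, we give a recursive data-driven test that attains $J_m$ asymptotically, using a reference record from the pre-change model (Theorem \ref{thm:data}).

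The main step is Lemma \ref{lem:bern}. It is a noncommutative analogue of Bernstein's inequality for rational functions \cite{borwein,zarouf}, with constant $N+o(N)$ in dimension $N$. We borrow three standard devices: regeneration \cite{nummelin}, the $K$-functional of interpolation theory \cite{bergh}, and localization by slowly varying cutoffs \cite{cycon}.

\section{Problem Formulation}
\textit{Hidden Markov Models}: Let $\{X_t\}_{t\ge0}$ be a hidden chain on a measurable space $\mathcal X$. The observations $\{X'_t\}_{t\ge1}$ take values in a countably generated space $\mathcal Y$ and are conditionally independent given the chain. Before an unknown time $\tau$, the transition kernel is $P$ and the emission density is $P'(y|x)$. From time $\tau$ on, they are $Q$ and $Q'(y|x)$. The densities are jointly measurable and are taken with respect to a $\sigma$-finite measure $\mu$. The invariant distributions are $\pi_P$ and $\pi_Q$, and $X_0\sim\pi_P$.

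\begin{assumption}\label{as}
There are $\delta\in(0,1)$ and $k\ge2$ such that, for $K\in\{P,Q\}$,
\begin{equation}\label{eq:doeblin}
\delta\pi_K\le K(\cdot|x)\le\delta^{-1}\pi_K\quad\text{for all }x\in\mathcal X,
\end{equation}
and the measures $K(\cdot|x)$, $x\in\mathcal X$, span a space of dimension at most $k$.
\end{assumption}
Condition \eqref{eq:doeblin} is the usual strong mixing condition for HMMs \cite{cappe}. The rank condition holds whenever there are at most $k$ hidden states. Throughout, $C$ and $c$ are positive constants that depend only on $\delta$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

Write $\PP_\tau$ for the law with a change at $\tau$, and $\PP_\infty$ for the law with no change. For a stopping time $T$ of $\mathcal F_t=\sigma(X'_1,\ldots,X'_t)$, let
\[
\ARL(T)=\E_\infty[T],\qquad \WADD(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\E_\tau[(T-\tau)^+|\mathcal F_{\tau-1}].
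\]

A \emph{word} is a finite string of observations, and $y_s^t=(y_s,\ldots,y_t)$. Let $p(w)$ and $q(w)$ be the densities of a word $w$ under the stationary pre- and post-change models, with $p(\emptyset)=q(\emptyset)=1$. Their restrictions to length $n$ are $p_n$ and $q_n$, and the corresponding expectations are $\E_p$ and $\E_q$. We write $\int_n$ for integration over words of length $n$ against $\mu^{\otimes n}$. Let $D_n=D(q_n\|p_n)$ be the KL divergence.

We assume $D_1<\infty$. After deleting a set that is null under both models, we then have $0<p(y)<\infty$ and $q(y)<\infty$ for every letter $y$. In a conditional density $q(w|u)$, a letter of $u$ with $q(y)=0$ is treated as a missing observation. The following standard facts are proved in Appendix \ref{app:forget}.

\begin{lemma}\label{lem:forget}
Let $\theta=1-\delta^2$. For all words $u,v,w$,
\begin{align}
\delta p(w)&\le p(w|u)\le\delta^{-1}p(w),\label{eq:quasi}\\
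e^{-C\theta^{|v|}}p(w|v)&\le p(w|uv)\le e^{C\theta^{|v|}}p(w|v).\label{eq:forget}
\end{align}
The same bounds hold for $q$. Under $\PP_\tau$, the conditional density of any post-change word $w$, given everything before it, lies between $\delta q(w)$ and $\delta^{-1}q(w)$.
\end{lemma}

\subsection{Information Numbers}
By \eqref{eq:quasi}, $|D_{n+n'}-D_n-D_{n'}|\le2\log(1/\delta)$. Hence $I=\lim_nD_n/n$ exists and is finite. We assume $I>0$.

A CuSum test of order $m$, with increment $g$ and threshold $h$, is
\[
T_g(h)=\inf\Big\{t\ge m:\max_{m\le s\le t}\sum_{i=s}^tg(X'_{i-m+1},\ldots,X'_i)\ge h\Big\}.
\]
For $g:\mathcal Y^m\to[-\infty,\infty)$ with $\E_q|g|<\infty$, define
\begin{equation}\label{eq:J}
\Lambda(g)=\limsup_{n\to\infty}\frac1n\log\E_p\exp\sum_{t=m}^ng(y_{t-m+1}^t),\qquad J_m=\sup_g\{\E_qg-\Lambda(g)\}.
\end{equation}
The Donsker--Varadhan inequality $\E_qf\le D_n+\log\E_pe^f$, for functions $f$ of $n$ observations, gives $0\le J_m\le I$.

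These numbers govern the delay. Every test with $\ARL\ge\psi$ has $\WADD\ge(1-o(1))(\log\psi)/I$. For a CuSum test of order $m$ with a fixed bounded increment and positive post-change drift, the same holds with $J_m$ in place of $I$ (Proposition \ref{prop:converse} in Appendix \ref{app:converse}). Theorem \ref{thm:data} shows that $J_m$ is attainable in the limit.

We therefore define the \emph{worst-case efficiency} of order $m$ as
\[
\operatorname{eff}_{k,\delta}(m)=\inf J_m/I,
\]
where the infimum is over all pairs of models, on all spaces, that satisfy Assumption \ref{as} and have $0<I<\infty$. Our objective is to find the smallest order $m^*(k,\delta,\epsilon)$ at which $\operatorname{eff}_{k,\delta}(m)\ge1-\epsilon$.

\section{A Sufficient Order}
In this section, we show that a truncated log-likelihood ratio is uniformly efficient. For words with $q>0$, let
\[
\ell(w)=\log\frac{q(w)}{p(w)},\qquad g_n(y_1^n)=\ell(y_1^n)-\ell(y_1^{n-1}),\qquad \eta_n(y_1^n)=g_n(y_1^n)-g_{n-1}(y_2^n)\quad(n\ge2).
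\]
Where $q=0$, set $g_n=-\infty$ and $\eta_n=0$. Thus $\eta_n$ is the correction obtained by looking one step further into the past.

\begin{theorem}\label{thm:main}
There are $C,c>0$, depending only on $\delta$, such that the following holds with $m_k=2k+Ck^{10/11}$. Under Assumption \ref{as}, for every $m\ge m_k$,
\[
J_m\ge\E_qg_m-\Lambda(g_m)\ge\big(1-e^{-c(m-m_k)}\big)I.
\]
\end{theorem}

The proof bounds the loss by the second moments of $\eta_n$ for $n>m$. The difficulty is to compare these with $I$, which can be arbitrarily small because of cancellations between the two models. Intuitively, the difference of the models is the output of a linear system of dimension at most $2k$. We show that almost every dimension can postpone this output by only about one step.

\begin{proof}
By \eqref{eq:forget}, $\|\eta_n\|_\infty\le C\theta^n$. Therefore $\E_qg_n=D_n-D_{n-1}$ converges, its limit is $I$, and
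\begin{equation}\label{eq:Isum}
I=\E_qg_m+\sum_{n>m}\E_q\eta_n.
\end{equation}

Fix $R\ge m$ and let $S_R=\sum_{t=m}^Rg_m(y_{t-m+1}^t)$. If $q(y_1^R)=0$, then $S_R=-\infty$. Otherwise, telescoping gives
\[
S_R=\ell(y_1^R)-\ell(y_1^{m-1})-\sum_{n>m}\sum_{t=n}^R\eta_n(y_{t-n+1}^t).
\]
By \eqref{eq:quasi}, the first two terms together differ from $\ell(y_m^R)$ by at most $C$. The windows that start before time $m$ contribute at most $Cm$ to the double sum. A change of measure then gives
\[
\E_pe^{S_R}\le e^{Cm}\,\E_q\exp\Big(-\sum_{n>m}\sum_{t=m+n-1}^R\eta_n(y_{t-n+1}^t)\Big).
\]

We apply H\"older's inequality with weights $n^{-2}$, whose sum is less than one. We then apply the moment generating function bound of Proposition \ref{prop:mgf} (Appendix \ref{app:mgf}) to each $-n^2\eta_n$. Its hypothesis $n^3\|\eta_n\|_\infty\le\delta/4$ holds for all $n>m_k$ once the constant in $m_k$ is large enough. Dividing the logarithm by $R$ and letting $R\to\infty$, we get
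\[
\Lambda(g_m)\le\sum_{n>m}\big(-\E_q\eta_n+Cn^3\E_q\eta_n^2\big).
\]
The first moments cancel against those in \eqref{eq:Isum}, and so
\begin{equation}\label{eq:loss}
\E_qg_m-\Lambda(g_m)\ge I-C\sum_{n>m}n^3\E_q\eta_n^2.
\end{equation}

Proposition \ref{prop:eta} (Appendix \ref{app:eta}) provides $N_*=2k+Ck^{10/11}$ such that
\[
\E_q\eta_n^2\le Cn^{10}e^{-c(n-N_*)}I\qquad(n\ge N_*).
\]
For $m\ge N_*$, the loss in \eqref{eq:loss} is thus at most $CN_*^{13}e^{-c(m-N_*)/2}I$. Since $\log(CN_*^{13})\le Ck^{10/11}$, the prefactor is absorbed by enlarging the constant in $m_k$.
\end{proof}

Jensen's inequality gives $\Lambda(g_m)\ge\E_pg_m$. Hence, for $m\ge m_k+C$, Theorem \ref{thm:main} implies
\[
I\le2\big(D(q_m\|p_m)+D(p_m\|q_m)\big).
\]
This is a bound of the kind obtained for two states in \cite{abraham}, now for any number of states and arbitrary emissions.

\section{A Necessary Order}
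In this section, we show that the leading term $2k$, the exponential rate, and the upper bound in \eqref{eq:doeblin} are all needed. Part (a) uses the moment matching familiar from finite mixtures \cite{wu}.

\begin{theorem}\label{thm:lower}
The following hold already for binary observations.
\begin{enumerate}
\item[(a)] $\operatorname{eff}_{k,\delta}(m)=0$ for $m\le2k-2$.
\item[(b)] $\operatorname{eff}_{k,\delta}(m)\le1-(1-\delta)^{2m-2}$ for every $m$.
\item[(c)] Among two-state models that satisfy only $K(\cdot|x)\ge\pi_K/2$, the infimum of $J_m/I$ is zero for every $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Label the $k$ states by the even elements $s$ of $\{0,\ldots,2k-1\}$ before the change, and by the odd elements after it. In both cases, let $\pi(s)=2^{2-2k}\binom{2k-1}{s}$, and let state $s$ emit a Bernoulli variable with mean $(s+1)/(2k+1)$. At each step the chain stays in place with probability $\beta$ and is otherwise redrawn from $\pi$. Assumption \ref{as} holds for small $\beta>0$.

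Given the redraw times, the segments between them are independent. The probability of a word on a segment of length $n$ is the $\pi$-average of a polynomial of degree $n$ in $s$. The sum $\sum_s(-1)^s\binom{2k-1}{s}f(s)$ vanishes for polynomials $f$ of degree at most $2k-2$, and is nonzero for degree $2k-1$. Thus $p_m=q_m$ for $m\le2k-2$, and Jensen's inequality gives $J_m=0$. Also $p_{2k-1}\ne q_{2k-1}$, so $I>0$ by \eqref{eq:Delta} in Appendix \ref{app:mgf}.

In (b) and (c), the pre-change observations are independent. Then $D_n-D_{n-1}$ is nondecreasing, because conditioning reduces entropy. Moreover, the stationary Markov chain of order $m-1$ with marginal $q_m$ has KL rate $D_m-D_{m-1}$ from $p$. Applying the Donsker--Varadhan inequality to this chain gives the first of the bounds
\begin{equation}\label{eq:iid}
J_m\le D_m-D_{m-1},\qquad I\ge D_n-D_{n-1}\ge D_n/n.
\end{equation}

(b) Let $p$ be uniform on $\{\pm1\}$. Let $Q(x'|x)=(1+\lambda xx')/2$ on $\{\pm1\}$ with $\lambda=1-\delta$, and let $Q'(y|x)=(1+\beta xy)/2$. Assumption \ref{as} holds. For fixed $n$ and $\beta\to0$,
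\[
\frac{q_n}{p_n}=1+\beta^2\sum_{s<t}\lambda^{t-s}y_sy_t+\mathcal O(\beta^4),\qquad D_n-D_{n-1}=\frac{\beta^4}2\sum_{j=1}^{n-1}\lambda^{2j}+\mathcal O(\beta^6).
\]
The claim follows from \eqref{eq:iid} by letting $\beta\to0$ and then $n\to\infty$.

(c) Let $p$ be Bernoulli$(1/8)$. After the change, state $0$ emits Bernoulli$(1/8)$ and state $1$ always emits $1$. The chain stays in place with probability $1/2$ and is otherwise redrawn from $\pi_Q$, where $\pi_Q(1)=\beta=16\cdot4^{-n}$ and $n\ge3$.

For fixed $m$, we have $q_m=p_m+\mathcal O(\beta)$, so $J_m\le D_m=\mathcal O(\beta^2)$. The word $w$ of $n$ ones has $q(w)\ge\beta2^{-n}=16p(w)$. Therefore
\[
D_n\ge q(w)\log\frac{q(w)}{p(w)}-q(w)+p(w)\ge q(w)\ge\beta^{3/2}/4.
\]
By \eqref{eq:iid}, $J_m/I=\mathcal O(n2^{-n})\to0$ as $n\to\infty$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} give, for $0<\epsilon<1$,
\begin{equation}\label{eq:mstar}
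\max\Big\{2k-1,\ \frac{\log(1/\epsilon)}{2\log(1/(1-\delta))}\Big\}\le m^*(k,\delta,\epsilon)\le2k+Ck^{10/11}+C\log\frac1\epsilon.
\end{equation}
In particular, for every fixed $\delta$,
\[
\lim_{k\to\infty}\operatorname{eff}_{k,\delta}(\lceil\alpha k\rceil)=\begin{cases}0,&0<\alpha<2,\\1,&\alpha>2.\end{cases}
\]
The chains in (c) are within $2^{-t}$ of stationarity after $t$ steps. They therefore satisfy the uniform ergodicity assumption of \cite{zhang} with fixed constants.

\section{A Data-Driven Test}
In this section, $P,P',Q,Q'$ are unknown. As in \cite{chen}, a reference record $Y'_1,\ldots,Y'_n$ from the stationary pre-change model is available before monitoring starts. It is independent of the monitored sequence. The test uses only this record and the numbers $m$, $\delta$ and $\psi$.

Fix a countable algebra that generates the $\sigma$-field of $\mathcal Y^m$. Enumerate as $(f_j,L_j)$, $j\ge1$, all pairs of a rational-valued simple function over this algebra and an integer $L_j\ge m$. Define
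\[
U_j(y_1^{L_j})=\exp\sum_{t=m}^{L_j}f_j(y_{t-m+1}^t),\qquad B_j=2L_je^{2L_j\|f_j\|_\infty}.
\]
Let $r_n$ be the largest $r\ge0$ with $\sum_{j\le r}B_j\le n^{1/4}$. For $j\le r_n$, let $\widehat U_j$ be the average of $U_j$ over $\lfloor n/L_j\rfloor$ adjacent disjoint blocks of the record. The offset of the $j$-th statistic is
\begin{equation}\label{eq:offset}
\widehat\Lambda_j=\frac1{L_j}\Big(\log(\widehat U_j+n^{-1/4})+m\sup f_j^++\log\frac2\delta\Big).
\end{equation}
Starting from $W^j_{m-1}=0$, we run $r_n$ recursions and stop when one of them crosses its threshold:
\begin{align}
W^j_t&=\max\big\{0,\,W^j_{t-1}+f_j(X'_{t-m+1},\ldots,X'_t)-\widehat\Lambda_j\big\},\nonumber\\
T(\psi)&=\inf\{t\ge m:W_t^j\ge h_j\text{ for some }j\le r_n\},\qquad h_j=\log(2^{j+1}B_j\psi).\label{eq:test}
\end{align}

\begin{theorem}\label{thm:data}
With probability at least $1-2\delta^{-1}n^{-1/4}$ over the record, and conditionally on it, the test \eqref{eq:test} has the following properties. First, $\ARL(T(\psi))\ge\psi$ for every $\psi\ge1$. Second, for every post-change model satisfying Assumption \ref{as} with $J_m>0$,
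\[
\limsup_{\psi\to\infty}\frac{\WADD(T(\psi))}{\log\psi}\le\frac1{J_m}+o(1)\qquad(n\to\infty).
\]
The $o(1)$ term is deterministic and depends on the models. If $m\ge2k+Ck^{10/11}+C\log(1/\epsilon)$, then $1/J_m\le1/((1-\epsilon)I)$ for every pair of models.
\end{theorem}

\begin{proof}
By \eqref{eq:doeblin}, the hidden chain can be redrawn from $\pi_P$ with probability $\delta$ at each step. The values of $U_j$ on blocks at lag $l$ thus have covariance at most $(1-\delta)^l\|U_j\|_\infty^2$, and $\operatorname{Var}\widehat U_j\le2B_j/(\delta n)$. By Chebyshev's inequality, with the stated probability, $|\widehat U_j-\E_pU_j|\le n^{-1/4}$ for all $j\le r_n$. We condition on such a record. Let $\Lambda_j$ be \eqref{eq:offset} with $\E_pU_j$ in place of $\widehat U_j+n^{-1/4}$. Then $\Lambda_j\le\widehat\Lambda_j$, and $\widehat\Lambda_j\le\Lambda_j+o(1)$ for each fixed $j$.

We first bound the ARL. By \eqref{eq:quasi}, the exponential of a sum of $rL_j$ consecutive increments $f_j-\widehat\Lambda_j$ has $\PP_\infty$-mean at most
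\[
\big(\delta^{-1}e^{m\sup f_j^+}\E_p[U_j]\,e^{-L_j\Lambda_j}\big)^r=2^{-r}.
\]
Each further increment is at most $2\|f_j\|_\infty$. Markov's inequality and a union bound over starting points give $\PP_\infty(W_t^j\ge h_j)\le B_je^{-h_j}$. Hence $\PP_\infty(T\le t)\le t/(2\psi)$, and
\[
\ARL(T)\ge\sum_{t\ge0}\big(1-t/(2\psi)\big)^+\ge\psi.
\]

We next bound the delay. Suppose that $j\le r_n$ and $d=\E_qf_j-\widehat\Lambda_j>0$. Fix $\epsilon'>0$, let $s=\lceil(1+\epsilon')h_j/d\rceil$, and divide the post-change observations into stretches of length $s+m-1$. Given everything before a stretch, the probability that its $s$ increments sum to less than $h_j$ is at most $\delta^{-1}$ times the stationary probability. The latter tends to zero as $\psi\to\infty$, by the law of large numbers. Thus $\WADD\le(1+o(1))(s+m)$, and the limit superior in the theorem is at most $1/d$.

Since $r_n\to\infty$, it remains to show that $\sup_j(\E_qf_j-\Lambda_j)\ge J_m$. Take $g$ as in \eqref{eq:J}. Truncating it from above at a large integer $M$ changes $\E_qg$ arbitrarily little and does not increase $\Lambda(g)$. After truncation $\Lambda(g)$ is finite, since $\E_qg-I\le\Lambda(g)\le M$. For large $L$,
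\[
\frac1L\Big(\log\E_p\exp\sum_{t=m}^Lg(y_{t-m+1}^t)+mM+\log\frac2\delta\Big)\le\Lambda(g)+\epsilon'.
\]
Fix such an $L$. Truncate $g$ from below at a large negative integer, and approximate it in $L^1(p_m+q_m)$ by some $f_j\le M$ with $L_j=L$. By dominated convergence, both $\E_qg$ and the last expectation change arbitrarily little. This proves the delay bound. The final assertion is Theorem \ref{thm:main}.
\end{proof}

By Proposition \ref{prop:converse}, no test has a delay constant below $1/I$, even if it knows both models. The order in Theorem \ref{thm:data} is uniform over the models. The record length and the ARL at which the limit is approached are not uniform.

\section{Conclusion}
We found the order that a CuSum test needs in order to be nearly optimal for every change between two strongly mixing $k$-state HMMs. The worst-case efficiency is zero up to order $2k-2$ and approaches one exponentially beyond order $2k+\mathcal O(k^{10/11})$. A data-driven test asymptotically attains this efficiency. We do not claim that the exponent $10/11$ is sharp, and we have not optimized the dependence on $\delta$.

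\appendix

\subsection{Proof of Lemma \ref{lem:forget}}\label{app:forget}
Given everything before a word, the hidden state at its first letter has a law between $\delta\pi_K$ and $\delta^{-1}\pi_K$. This gives \eqref{eq:quasi}, the last assertion of the lemma, and \eqref{eq:forget} for empty $v$.

Now let $|v|\ge1$. Given the observations $v$, the hidden states along $v$ form a Markov chain with kernels
\[
\frac{\beta_t(x')K(dx'|x)}{\int\beta_t\,dK(\cdot|x)}\ge\delta^2\frac{\beta_t(x')\pi_K(dx')}{\int\beta_t\,d\pi_K},
\]
where $\beta_t$ is the likelihood of the letters of $v$ from position $t$ on. Conditioning also on $u$ changes only the initial law of this chain. The two laws of its final state therefore differ by at most $\theta^{|v|-1}$ in total variation. Given that state, the density of $w$ lies in $[\delta p(w),\delta^{-1}p(w)]$. This proves \eqref{eq:forget}. The argument for $q$ is the same, with likelihood one at missing letters.

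\subsection{Proposition \ref{prop:converse} and Proof}\label{app:converse}
Part (a) is the bound of Lai \cite{lai}. Both parts are standard changes of measure, included for completeness.

\begin{proposition}\label{prop:converse}
(a) Every $T$ with $\ARL(T)\ge\psi$ has $\WADD(T)\ge(1-o(1))(\log\psi)/I$.

(b) If $g:\mathcal Y^m\to\mathbb R$ is bounded and $d=\E_qg>0$, then
\[
\liminf_{h\to\infty}\frac{\WADD(T_g(h))}{\log\ARL(T_g(h))}\ge\frac1{J_m}.
\]
\end{proposition}

\begin{proof}
(a) Let $n=\lfloor(1-\epsilon)(\log\psi)/(I+\epsilon)\rfloor$. Some $\tau$ satisfies $\PP_\infty(T<\tau+n|T\ge\tau)\le n/\psi$, since otherwise $\E_\infty T<\psi$. By Lemma \ref{lem:forget},
\[
\PP_\tau(T<\tau+n|T\ge\tau)\le\delta^{-2}e^{n(I+\epsilon)}\frac n\psi+\delta^{-1}q_n\{\ell>n(I+\epsilon)\}.
\]
Both terms tend to zero, the second by \eqref{eq:quasi} and the subadditive ergodic theorem. Now let $\epsilon\to0$.

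(b) Under $\PP_1$, the strong law gives $T_g(h)/h\to1/d$, so $\WADD\ge(1-o(1))h/d$. Take $s>J_m/d$. Then $\Lambda(sg)\ge sd-J_m>0$. For some $L$, the bounded variable
\[
Z=\sum_{t=m}^Lg(y_{t-m+1}^t)-m\|g\|_\infty
\]
therefore satisfies $\delta\E_pe^{sZ}>1$. Choose $s'\in(0,s)$ with $\delta\E_pe^{s'Z}=1$. By convexity, $Z$ has positive mean under the density $\delta e^{s'Z}p_L$.

Under $\PP_\infty$ and given any past, the next $r$ blocks of length $L$ have density at least $\delta^rp_L^{\otimes r}$. Change measure up to the first time that the sum of their $Z$-values exceeds $h$. This shows that an alarm occurs within $\mathcal O(h)$ blocks with conditional probability at least $\frac12e^{-s'(h+\|Z\|_\infty)}$. Hence $\log\ARL\le sh+o(h)$. Let $s\downarrow J_m/d$.
\end{proof}

\subsection{Proposition \ref{prop:mgf} and Proof}\label{app:mgf}
Define $\Delta_n=\int_n(q-p)^2/(q+p)$.

\begin{proposition}\label{prop:mgf}
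Let $f:\mathcal Y^n\to\mathbb R$ satisfy $n\|f\|_\infty\le\delta/4$. Under either stationary model, for every $R\ge1$,
\begin{equation}\label{eq:mgf}
\log\E\exp\sum_{t=1}^Rf(y_t^{t+n-1})\le R\big(\E f+Cn\E f^2\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:Delta}
\Delta_n\le CnI.
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar f=n(f-\E f)$, so that $|\bar f|\le\delta/2$. By H\"older's inequality over the residues of $t$ modulo $n$, it suffices to show that $\E\exp\sum\bar f\le\exp(Cr\E\bar f^2)$ for a sum over $r$ adjacent disjoint windows.

At each junction between windows, write $K=\delta\pi_K+(1-\delta)\widetilde K$ and toss an independent coin to choose the term. The kernel $\widetilde K$ preserves $\pi_K$. Given the coins, every window has the stationary law, and the runs of windows between redraws are independent. By Jensen's inequality, a run of $l$ windows contributes a factor at most
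\[
\E e^{l\bar f}\le1+l^2e^{l\delta/2}\E\bar f^2.
\]
Expand the product of these factors. Prescribed disjoint intervals of lengths $l_1,l_2,\ldots$ are all runs with probability at most $\prod_i(1-\delta)^{l_i-1}$. There are at most $r$ intervals of each length. The expectation is therefore at most
\[
\exp\Big(r\,\E\bar f^2\sum_{l\ge1}(1-\delta)^{l-1}l^2e^{l\delta/2}\Big),
\]
and the series converges. This proves \eqref{eq:mgf}.

Now take $f=s(q_n-p_n)/(q_n+p_n)$ with $s=c/n$. Then $\E_qf-\E_pf=s\Delta_n$ and $\E_pf^2\le s^2\Delta_n$. For small $c$, we obtain $I\ge\E_qf-\Lambda(f)\ge s\Delta_n/2$.
\end{proof}

\subsection{Proposition \ref{prop:decay} and Proof}\label{app:decay}
We first introduce a weight that dominates both models:
\[
\omega(y|w)=\max\{p(y|w),q(y|w)\},\qquad\omega(y_1^n|w)=\prod_{t=1}^n\omega(y_t|wy_1^{t-1}),\qquad\omega(u)=\omega(u|\emptyset).
\]
Applying \eqref{eq:forget} to each factor and summing a geometric series gives, for all words $u,w$,
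\begin{equation}\label{eq:omega}
\omega(u|w)\asymp\omega(u)\ge\max\{p(u),q(u)\}.
\end{equation}

Let $K^\circ=K-\delta\pi_K$. This is a nonnegative kernel of mass $1-\delta$. For a nonempty word $w$, define $p^\circ(w)$ as $p(w)$ with each of its $|w|-1$ transitions $P$ replaced by $P^\circ$. Define $q^\circ$ similarly. Then $0\le p^\circ\le p$ and $0\le q^\circ\le q$. Let
\[
\varphi=q^\circ-p^\circ,\qquad a_n=\int_n\frac{\varphi^2}{\omega},\qquad\text{with }\varphi(\emptyset)=a_0=0.
\]

Expanding $P=P^\circ+\delta\pi_P$ at each transition gives $p(w)=\sum\delta^{r-1}p^\circ(w_1)\cdots p^\circ(w_r)$, summed over factorizations of $w$ into nonempty words. Regard functions of nonempty words as formal series, multiplied by concatenation. The expansion says that $1+\delta p=(1-\delta p^\circ)^{-1}$, and likewise for $q$. The resolvent identity gives
\begin{equation}\label{eq:resolvent}
q-p=(1+\delta q)\,\varphi\,(1+\delta p),\qquad\varphi=(1-\delta q^\circ)(q-p)(1-\delta p^\circ).
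\end{equation}

\begin{proposition}\label{prop:decay}
With $N_*=2k+Ck^{10/11}$, we have $a_n\le Ck^6e^{-c(n-N_*)^+}I$ for all $n$.
\end{proposition}

The proof uses a linear representation of $\varphi$. Let $E_K$ be the span of the measures $K(\cdot|x)$. It contains $\pi_K$, and it contains $\nu K^\circ$ for every finite signed measure $\nu$. We identify its elements with their densities with respect to $\pi_K$, which are bounded. Give $E=E_P\oplus E_Q$ the norm $|\cdot|$ of $L^2(\pi_P)\oplus L^2(\pi_Q)$, and let $N=\dim E\le2k$.

Let $A(y):E\to E$ act on each component by multiplying by the emission density of $y$ and then applying $K^\circ$. Put $A(y_1^n)=A(y_n)\cdots A(y_1)$. Then
\[
\varphi(w)=\gamma(A(w)\xi_0),\qquad\text{where }\xi_0=(\pi_P,\pi_Q),\quad\gamma(\nu,\nu')=\frac{\nu'(\mathcal X)-\nu(\mathcal X)}{1-\delta}.
\]

\begin{lemma}\label{lem:op}
There is a nonnegative quadratic form $\sigma$ on $E$, with trace at most $2/\delta$, such that for all $\xi,e\in E$ and $n\ge0$,
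\begin{align}
\int_n\frac{|A(w)\xi|^2}{\omega(w)}&\le C(1-\delta)^n|\xi|^2,\label{eq:A1}\\
\int_2\frac{\langle A(w)\xi,e\rangle^2}{\omega(w)}&\le C\sigma(e)|\xi|^2.\label{eq:A2}
\end{align}
\end{lemma}

\begin{proof}
It suffices to treat each component separately, so let $\xi,e\in E_P$ and $n\ge1$. Let $p^\circ_x(w)$ be $p^\circ(w)$ with the first hidden state fixed at $x$. Since $P^\circ(\cdot|x)\le\delta^{-1}\pi_P$, the Cauchy--Schwarz inequality gives
\[
\|A(w)\xi\|_\infty^2\le\delta^{-2}\Big(\int|\xi(x)|p^\circ_x(w)\,\pi_P(dx)\Big)^2\le\delta^{-2}p^\circ(w)\int\xi(x)^2p^\circ_x(w)\,\pi_P(dx).
\]
We have $p^\circ\le\omega$ and $\int_np^\circ_x=(1-\delta)^{n-1}$. This proves \eqref{eq:A1}, even with the supremum norm on the left.

Next, write $P^\circ e(x)=\int e\,dP^\circ(\cdot|x)$. Then
\[
\langle A(y_2)A(y_1)\xi,e\rangle^2\le\|A(y_1)\xi\|_\infty^2\;p(y_2)\int P'(y_2|x)\big(P^\circ e(x)\big)^2\pi_P(dx).
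\]
Divide by $\omega(y_1y_2)\ge c\,\omega(y_1)p(y_2)$ and integrate. This gives \eqref{eq:A2} with $\sigma(e)=\int(P^\circ e)^2d\pi_P$. By Bessel's inequality, the sum of $(P^\circ e(x))^2$ over an orthonormal basis of $E_P$ is at most $\int(dP^\circ(\cdot|x)/d\pi_P)^2d\pi_P\le1/\delta$.
\end{proof}

The next lemma is proved in Appendix \ref{app:bern}.

\begin{lemma}[Bernstein inequality]\label{lem:bern}
Let $z_0=(1-\delta)^{-1/2}$. For $1\le z\le z_0$,
\[
\sum_{n\ge0}(n+1)z^na_n\le\big(N+CN^{10/11}\big)\sum_{n\ge0}z^na_n.
\]
\end{lemma}
The leading term $N$ cannot be reduced. In the example of Theorem \ref{thm:lower}(a), the first nonzero $a_n$ has $n+1=2k$.

\begin{proof}[Proof of Proposition \ref{prop:decay}]
The series $\Phi(z)=\sum_nz^na_n$ converges for $z<z_0^2$ by \eqref{eq:A1}. Lemma \ref{lem:bern} gives $z\Phi'(z)\le N_*\Phi(z)$ on $[1,z_0]$. Integrating, we get $\Phi(z_0)\le z_0^{N_*}\Phi(1)$. Markov's inequality at $z=1$ gives $\Phi(1)\le2\sum_{j\le2N_*}a_j$. Hence
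\begin{equation}\label{eq:tail}
a_n\le2z_0^{-(n-N_*)^+}\sum_{j\le2N_*}a_j.
\end{equation}

By the second identity in \eqref{eq:resolvent},
\begin{equation}\label{eq:phi}
|\varphi(y_1^j)|\le\sum_{y_1^j=uvw,\ v\ne\emptyset}q(u)\,|q(v)-p(v)|\,p(w).
\end{equation}
There are at most $j^2$ terms. By \eqref{eq:omega} and \eqref{eq:Delta}, the square of each term, divided by $\omega(uvw)$, has integral at most $C\Delta_{|v|}\le CjI$. Thus $a_j\le Cj^5I$. Substituting into \eqref{eq:tail} proves the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bern}}\label{app:bern}
A \emph{field} $F=(F_w)$ assigns a quadratic form on $E$ to each word $w$, measurably. Operations and inequalities between fields are understood word by word, and a single form is a constant field. Define the order-preserving linear map
\[
(\Psi F)_w(\xi)=z\int\frac{F_{wy}(A(y)\xi)}{\omega(y|w)}\,\mu(dy),\qquad\text{so that}\qquad(\Psi^nF)_w(\xi)=z^n\int_n\frac{F_{wu}(A(u)\xi)}{\omega(u|w)}.
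\]
By \eqref{eq:omega} and \eqref{eq:A1},
\begin{equation}\label{eq:contract}
\Psi^n|\cdot|^2\le C(1-\delta)^{n/2}|\cdot|^2.
\end{equation}
Thus $\mathcal R=\sum_{n\ge0}\Psi^n$ converges on bounded fields. For $\epsilon>0$, let $G=\mathcal R(\gamma^2+\epsilon|\cdot|^2)$. This field is positive definite and satisfies $\Psi G\le G$. By \eqref{eq:omega}, $G_w\asymp G_\emptyset$.

As $\epsilon\to0$, $G_\emptyset(\xi_0)$ tends to $\sum z^na_n$, and $(\mathcal RG)_\emptyset(\xi_0)$ tends to $\sum(n+1)z^na_n$. It therefore suffices to prove, with $C$ independent of $\epsilon$, that
\begin{equation}\label{eq:goal}
\mathcal RG\le\big(N+CN^{10/11}\big)G.
\end{equation}
One may think of $\mathcal RG/G$ as the mean lifetime of a particle that moves through the scales of the eigenvalues of $G$. It spends bounded time at each scale (Step 1). Away from a few scales it cannot linger (Step 2), so each dimension there costs about one unit of time (Step 3).

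For positive definite forms, let $(F:F')(\xi)=\min_\zeta\{F(\xi-\zeta)+F'(\zeta)\}$. Since $A(u)$ is linear,
\begin{equation}\label{eq:split}
\Psi^n(F:F')(\xi+\zeta)\le\Psi^nF(\xi)+\Psi^nF'(\zeta).
\end{equation}
In coordinates where $F=\sum_i\xi_i^2$ and $F'=\sum_i\xi_i^2/\lambda_i$, we have, for $t>0$,
\begin{equation}\label{eq:diag}
(F:tF')(\xi)=\sum_i\frac t{t+\lambda_i}\xi_i^2,\qquad\text{with minimizer }\zeta_i=\frac{\lambda_i}{t+\lambda_i}\xi_i.
\end{equation}

\textit{Step 1: one scale.} For $b\in\mathbb Z$, let $\Pi_b=\Pi_b^w$ be the spectral projection of $G_w$, with respect to $|\cdot|^2$, for the eigenvalues in $[4^b,4^{b+1})$. Let $\Gamma_b(\xi)=G(\Pi_b\xi)$.

By \eqref{eq:contract}, there is an integer $r\le C$ with $\Psi^r|\cdot|^2\le\frac12|\cdot|^2$. Let $F=G:4^b|\cdot|^2$. By \eqref{eq:split}, $\Psi^rF\le G:\frac124^b|\cdot|^2$. By \eqref{eq:diag}, it follows that $F-\Psi^rF\ge c\Gamma_b$. Applying $\mathcal R$ and telescoping, we get
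\begin{equation}\label{eq:onescale}
\mathcal R\Gamma_b\le C\sum_{n<r}\Psi^nF\le CG.
\end{equation}

\textit{Step 2: strong contraction away from a few scales.} If $a\le b$ and $\xi$ is in the range of $\Pi_a^\emptyset$, then $4^b|\Pi_b^w\xi|^2\le G_w(\xi)\le C4^a|\xi|^2$. Exchanging $w$ and $\emptyset$ and taking adjoints covers $a>b$. Thus $\|\Pi_b^w\Pi_a^\emptyset\|\le C2^{-|a-b|}$, and
\begin{equation}\label{eq:almost}
|\Pi_b^w\xi|^2\le C\sum_a2^{-|a-b|}|\Pi_a^\emptyset\xi|^2\qquad(\xi\in E).
\end{equation}
Let $\sigma_b=\sum_a2^{-|a-b|}\operatorname{tr}(\sigma\Pi_a^\emptyset)$. By Lemma \ref{lem:op}, $\sum_b\sigma_b\le C$.

Fix a large number $L$, to be chosen in Step 4. The constants below do not depend on $L$. Define the set of heavy scales and a cutoff by
\[
\mathcal B=\{b:\sigma_b>L^{-4}\},\qquad\chi(b)=\min\{1,\dist(b,\mathcal B)/L\},
\]
with $\dist(b,\emptyset)=\infty$. Then $|\mathcal B|\le CL^4$. We also write $\chi$ for the operator $\sum_b\chi(b)\Pi_b$.

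Define the intermediate field $H(\xi)=\sum_b2^b|\Pi_b\xi|^2$. It is within a factor of two of the operator square root of $G$. The square root is operator monotone, so $H_w\asymp H_\emptyset$.

Fix $w$, and regard $\xi\mapsto(A(u)\xi)_{|u|=n}$ as a map from $(E,H_w)$ to the Hilbert space with squared norm $z^n\int_nH_{wu}(\cdot)/\omega(u|w)$. Both spaces split orthogonally by scale. For $\xi$ in the range of $\Pi_b$,
\[
\Psi\big(|\Pi_a\cdot|^2\big)(\xi)\le C\min\{1,4^{b-a}\}|\xi|^2,\qquad\Psi^2\big(|\Pi_a\cdot|^2\big)(\xi)\le C\min\{\sigma_a,4^{b-a}\}|\xi|^2.
\]
The bounds $4^{b-a}$ come from $\Psi G\le G$. The bound $1$ comes from \eqref{eq:contract}, and the bound $\sigma_a$ from \eqref{eq:almost} and \eqref{eq:A2}. With $d=a-b$, the block of our map from scale $b$ to scale $a$ therefore has norm at most
\[
C2^{-|d|/2}\quad(n=1),\qquad C\min\{\sigma_a^{1/2}2^{d/2},2^{-d/2}\}\quad(n=2).
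\]

By Young's convolution inequality, an operator whose blocks have norms at most $\kappa(a-b)$ has norm at most $\sum_d\kappa(d)$. This gives
\begin{equation}\label{eq:three}
\Psi H\le CH,\qquad\Psi H(\chi\xi)\le2\Psi H(\xi)+\frac C{L^2}H(\xi),\qquad\Psi^2H(\chi\xi)\le\frac C{L^2}H(\xi).
\end{equation}
For the second bound, move $\chi$ past the one-step map. The commutator has blocks of norm at most $C|d|2^{-|d|/2}/L$, and $\chi$ is a contraction on the target space. For the third bound, there are two cases. If $a\in\mathcal B$, then $\chi(b)\le|d|/L$, and the block has norm at most $C|d|2^{-|d|/2}/L$. If $a\notin\mathcal B$, its norm is at most $C\min\{L^{-2}2^{d/2},2^{-d/2}\}$. Both expressions sum over $d$ to at most $C/L$.

Let $V=H+L\Psi H$. Then $V_w\asymp V_\emptyset$. By \eqref{eq:three},
\begin{equation}\label{eq:V}
H\le V\le CLH,\qquad\Psi V\le CLH,\qquad\Psi V(\chi\xi)\le\rho V(\xi),
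\end{equation}
where $\rho=C_0/L$ and $C_0\ge1$ depends only on $\delta$. We take $L>C_0$.

\textit{Step 3: one unit of time per dimension.} For each $w$, choose a basis $e_1,\ldots,e_N$ in which
\[
G_w(\xi)=\sum_i\xi_i^2,\qquad V_w(\xi)=\sum_i\xi_i^2/\lambda_i(w),\qquad\lambda_1(w)\le\cdots\le\lambda_N(w).
\]
Let $\lambda_i=\lambda_i(\emptyset)$. By the min--max principle, $\lambda_i(w)\asymp\lambda_i$. Put $t_i=\lambda_i/\sqrt\rho$, $F_i=G:t_iV$ and $F_i'=G:\rho t_iV$. By \eqref{eq:diag},
\begin{equation}\label{eq:gain}
F_i\le G,\qquad(F_i-F_i')(\xi)\ge(1-CL^{-1/2})\,\xi_i^2.
\end{equation}

Call $i$ \emph{regular} if $\dist(\log_2\lambda_i,\mathcal B)\ge2L$. We claim that, for regular $i$,
\begin{equation}\label{eq:regular}
\Psi F_i\le F_i'+CL^22^{-L/2}G.
\end{equation}
Fix $w$ and $\xi$, and let $\zeta$ be the minimizer that defines $F_i'(\xi)$. By \eqref{eq:diag} and \eqref{eq:V}, $G(\zeta)\le G(\xi)$ and $\rho t_iH(\zeta)\le G(\xi)$. By \eqref{eq:split} and \eqref{eq:V},
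\[
\Psi F_i\big((\xi-\zeta)+\chi\zeta\big)\le G(\xi-\zeta)+\rho t_iV(\zeta)=F_i'(\xi).
\]
The rest of $\xi$ is $(1-\chi)\zeta$, which lies at scales within $L$ of $\mathcal B$. Since $i$ is regular, it equals $\zeta_-+\zeta_+$, where $\zeta_-$ lies at scales with $2^b\le2^{-L}\lambda_i$ and $\zeta_+$ at scales with $2^b\ge2^L\lambda_i$. Hence
\begin{align*}
\Psi F_i(\zeta_-+\zeta_+)&\le G(\zeta_-)+CLt_iH(\zeta_+)\\
&\le C2^{-L}\lambda_iH(\zeta)+CLt_i2^{-L}\lambda_i^{-1}G(\zeta)\le CL^22^{-L}G(\xi).
\end{align*}
The triangle inequality for the seminorm $(\Psi F_i)^{1/2}$, together with $F_i'\le G$, gives \eqref{eq:regular}.

The other coordinates are controlled by the scales near $\mathcal B$. Let $\mathcal B'=\{b:\dist(b,\mathcal B)\le3L\}$, so that $|\mathcal B'|\le CL^5$. If $i$ is not regular, the part of $\xi$ at scales outside $\mathcal B'$ equals $\xi_-+\xi_+$, with $2^b\le2^{-L}\lambda_i$ on $\xi_-$ and $2^b\ge2^L\lambda_i$ on $\xi_+$. Let $\Pi_-$ project onto all scales with $2^b\le2^{-L}\lambda_i$. This projection is $G$-orthogonal, so
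\begin{align*}
(\xi_-)_i^2&\le G(\xi)\,G(\Pi_-e_i)\le C2^{-L}\lambda_iV(e_i)\,G(\xi)\le C2^{-L}G(\xi),\\
(\xi_+)_i^2&\le\lambda_i(w)V(\xi_+)\le CL\lambda_iH(\xi_+)\le CL2^{-L}G(\xi).
\end{align*}
It follows that
\begin{equation}\label{eq:irregular}
\sum_{i\text{ not regular}}\xi_i^2\le2\sum_{b\in\mathcal B'}\Gamma_b(\xi)+CNL2^{-L}G(\xi).
\end{equation}

\textit{Step 4: summation.} Let $W=\sum_{i\text{ regular}}F_i$, so that $0\le W\le NG$. Combining \eqref{eq:gain}, \eqref{eq:regular} and \eqref{eq:irregular} gives
\[
\big(1-CL^{-1/2}-CNL^22^{-L/2}\big)G\le W-\Psi W+2\sum_{b\in\mathcal B'}\Gamma_b.
\]
If $L\ge N^{2/11}$, then $NL^22^{-L/2}\le CL^{-1/2}$. Apply $\mathcal R$, telescope, and use \eqref{eq:onescale}. We obtain
\[
(1-CL^{-1/2})\,\mathcal RG\le(N+CL^5)\,G.
\]
Taking $L=C_1N^{2/11}$, with $C_1$ large and depending only on $\delta$, proves \eqref{eq:goal}.

\subsection{Proposition \ref{prop:eta} and Proof}\label{app:eta}
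It remains to transfer the decay of $a_n$ to the log-likelihood ratio.

\begin{proposition}\label{prop:eta}
For $n\ge N_*$, we have $\E_q\eta_n^2\le Cn^{10}e^{-c(n-N_*)}I$.
\end{proposition}

\begin{proof}
Fix $y_1^n$ with $q(y_1^n)>0$. Let $r=q/p-1$, and let $M$ be the maximum of $|r|$ over the contiguous subwords of $y_1^n$. By the first identity in \eqref{eq:resolvent}, every such subword $s$ satisfies
\[
r(s)=\sum_{s=uvw,\ v\ne\emptyset}\kappa(u,v,w)\big(1+r(u)\big)\frac{\varphi(v)}{p(v)},\qquad\kappa(u,v,w)=\delta^{\mathbf 1\{u\ne\emptyset\}+\mathbf 1\{w\ne\emptyset\}}\frac{p(u)p(v)p(w)}{p(uvw)}.
\]
By \eqref{eq:quasi}, $\kappa\le C$.

Suppose first that $M\le1/n$. By \eqref{eq:phi} and \eqref{eq:quasi}, $|\varphi(v)|/p(v)\le Cn^2M$ for every subword $v$. Since $\ell=\log(1+r)$, we get
\begin{equation}\label{eq:linear}
\Big|\ell(s)-\sum_{s=uvw,\ v\ne\emptyset}\kappa(u,v,w)\frac{\varphi(v)}{p(v)}\Big|\le Cn^4M^2.
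\end{equation}
Substitute this into
\[
\eta_n=\ell(y_1^n)-\ell(y_2^n)-\ell(y_1^{n-1})+\ell(y_2^{n-1}),
\]
and consider the coefficient of the term with $v=y_i^j$. If $i\ge3$, deleting the first letter of $u=y_1^{i-1}$ changes $\kappa$ by at most $C\theta^i$, by \eqref{eq:forget}. The contributions then cancel in pairs, and the coefficient is at most $C\theta^i$ in absolute value. This bound is trivial for $i\le2$. Deleting the last letter instead gives the bound $C\theta^{n-j}$. Therefore
\[
|\eta_n|\le CS+Cn^4M^2,\qquad S=\sum_{i\le j}\theta^{(n-(j-i+1))/2}\frac{|\varphi(y_i^j)|}{p(y_i^j)}.
\]

We always have $|\eta_n|\le C\theta^n$, and $\min\{\theta^n,n^4M^2\}\le n^2\theta^{n/2}M$. If instead $M>1/n$, then $|\eta_n|\le Cn\theta^n\min\{M,1\}$. In both cases,
\begin{equation}\label{eq:point}
|\eta_n|\le CS\,\mathbf 1\{M\le1/n\}+Cn^2\theta^{n/2}\min\{M,1\}.
\end{equation}

We now take second moments. On $\{M\le1/n\}$, every subword $v$ satisfies
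\[
q(v)\le\omega(v)\le\Big(\frac{n+1}{n-1}\Big)^np(v)\le9p(v).
\]
Hence $q(v)/p(v)^2\le81/\omega(v)$ there, and
\[
\E_q\Big[\frac{\varphi(y_i^j)^2}{p(y_i^j)^2}\,\mathbf 1\{M\le1/n\}\Big]\le81\,a_{j-i+1}.
\]
Also $q\min\{r^2,1\}\le6(q-p)^2/(q+p)$. Summing over subwords and using \eqref{eq:Delta} gives $\E_q\min\{M,1\}^2\le Cn^3I$. Minkowski's inequality in \eqref{eq:point} now yields
\[
(\E_q\eta_n^2)^{1/2}\le Cn\sum_{l=1}^n\theta^{(n-l)/2}a_l^{1/2}+Cn^{7/2}\theta^{n/2}I^{1/2}.
\]
Finally, apply Proposition \ref{prop:decay}, together with $(n-l)+(l-N_*)^+\ge n-N_*$ and $k\le n$. The right side is at most $Cn^5e^{-c(n-N_*)}I^{1/2}$.
\end{proof}

\end{document}
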